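# Minimax Unicycle Tracking by Filippov Feedback Subject to a Turning-Rate Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a unicycle can track a position plan that was computed without regard to its dynamics. The plan has speed at most $V$ and acceleration at most $A$. The vehicle's steady-state turning rate is limited to $\Omega$, while its forward speed and torques are unconstrained. We consider finite-dimensional feedback policies whose states do not jump, with discontinuities interpreted in the sense of Filippov. This class contains the neuro-adaptive unicycle policy of Verginis, Xu and Topcu. For $A\le V\Omega/2$, we prove that the optimal worst-case steady-state error in this class is exactly
$$\frac{V^2}{2V\Omega-A}.$$
For $V\Omega/2<A<V\Omega$, the same expression is a lower bound that is tight to within $2.4\%$. The classical look-ahead guarantee $V/\Omega$ is optimal in the class if and only if $A\ge V\Omega$. The lower bound is topological and holds even when the model is known and the plan is dynamically feasible. The upper bounds come from an adaptive policy that spins the vehicle at a constant rate and needs only a linear growth condition on the unknown dynamics. Finally, for $A\le V\Omega/8$, we show that knowing the entire plan in advance gives no improvement, provided that the motion depends continuously on the plan.

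## 1 Introduction

A common way to execute a temporal-logic task is to compute a geometric trajectory that satisfies the task, and then to track it by feedback. The approach is attractive when the dynamics are unknown, since the planner does not need them. Verginis et al. (2021) develop such an algorithm, in which the tracking policy combines a neural network with online adaptation.

For a unicycle, their policy drives the distance $e_d$ between the vehicle and the plan $p_{\rm d}$ to zero under hypotheses on the closed-loop trajectory itself. One of these is that the heading $\phi$ satisfies
$$|\dot p_{{\rm d},1}\sin\phi-\dot p_{{\rm d},2}\cos\phi|<\alpha_1e_d\qquad\text{for all }t\ge0.\tag{1}$$
The constant $\alpha_1$ then bounds the steady-state turning rate. In their experiments, these hypotheses are met by tuning the gains.

It is natural to ask whether some tuning, some better-trained network, or some other policy of the same kind could handle every plan, and, if not, how much error must be accepted. We show that a positive error is unavoidable and compute it. Its cause is that the vehicle's heading cannot be aligned continuously with all the directions in which the plan might depart from rest.

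### 1.1 Contributions and Significance

Let $V$ and $A$ bound the speed and acceleration of the plan, let $\Omega$ bound the vehicle's steady-state turning rate, and put $\rho:=A/(V\Omega)$. Forward speed and torques are unconstrained throughout.

Firstly, for $\rho\le1$, we prove that no Filippov policy (Definition 1) guarantees a steady-state error below $V^2/(2V\Omega-A)$. The policy may be time-varying, dynamic, discontinuous and model-based.

Secondly, under the growth condition of Verginis et al. (2021), we design a model-free policy that comes arbitrarily close to this bound when $\rho\le1/2$. For $1/2<\rho<1$, our upper and lower bounds differ by a factor of at most $1.024$.

Thirdly, for $\rho\le1/8$, we extend the lower bound to noncausal planners that depend continuously on the plan.

The exact formula covers all sufficiently agile vehicles, namely $\Omega\ge2A/V$. In that range it identifies the tracking margin that a planner must reserve, and it shows that knowledge of the model cannot reduce this margin. As $\rho\to0$, the margin is half of the look-ahead guarantee.

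### 1.2 Related work

The standard method for following arbitrary position references controls a point at distance $\varepsilon$ ahead of the axle (d'Andréa-Novel et al. (1995); see Aguiar & Hespanha (2007) for uncertain underactuated vehicles). It uses turning rates up to $V/\varepsilon$, which gives the guarantee $\varepsilon=V/\Omega$. Dynamic feedback linearization tracks exactly but is singular at stops (Oriolo et al. (2002)); a recent relaxation addresses that singularity (Tariq et al. (2026)). Transverse functions give any prescribed accuracy along arbitrary references (Morin & Samson (2003)). FaSTrack computes tracking-error bounds numerically from a pursuit-evasion game (Chen et al. (2021)). To our knowledge, the optimal error of continuous or Filippov feedback for given $V$, $A$ and $\Omega$ has not been determined before.

The closest impossibility result that we know is due to Lizárraga (2004). It rules out sufficiently regular feedbacks that asymptotically stabilize all feasible full-state trajectories of systems such as the unicycle. Topological obstructions are also known for rotational motion (Bhat & Bernstein (2000)), for Filippov feedback (Ryan (1994)), and for continuous motion planners (Farber (2003)). We use their underlying idea. Those results are qualitative, whereas we obtain a sharp error bound and require only the position to be tracked.

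Two ingredients of our design are borrowed. Spinning at a constant rate while modulating the forward speed appears in source seeking (Zhang et al. (2007)). The adaptive velocity loop is of a standard type (Corless & Leitmann (1983); Ryan (1991)). The new ingredient is an offset between vehicle and plan that meets the lower bound.

## 2 Preliminaries and Problem Formulation

### 2.1 Vehicle, plans and policies

We identify the plane with $\mathbb C$ and write $z=z_1+iz_2$ for its elements. The vehicle has position $p\in\mathbb C$ and heading $\phi\in\mathbb R$, and obeys
$$\dot p=ve^{i\phi},\qquad\dot\phi=\omega,\tag{2a}$$
$$\ell_v\dot v=u_S+\Delta_v,\qquad\ell_\omega\dot\omega=u_D+\Delta_\omega.\tag{2b}$$
This is the model of Verginis et al. (2021) in sum and difference coordinates, with wheel torques $u_{\rm nn}+\frac12[u_S+u_D,\ u_S-u_D]^\top$. The constants $\ell_v,\ell_\omega>0$ are unknown. The terms $\Delta_v,\Delta_\omega$ collect friction, disturbances and the network output $u_{\rm nn}$. We keep the growth condition of that work, with the heading regarded as a point of the circle.

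**Assumption 1.** *The functions $\Delta_v,\Delta_\omega$ of $(p,\phi,v,\omega,t)$ are continuous, and $|\Delta_v|+|\Delta_\omega|\le D(1+|p|+|v|+|\omega|)$ for an unknown constant $D$.*

A *motion* is a $C^1$ pair $(p,\phi)$ satisfying (2a) for some real functions $v,\omega$. Driving in reverse is allowed.

Fix $V,A,\Omega>0$ and an integer $k\ge2$. A *plan* is a bounded $C^k$ curve $p_{\rm d}:[0,\infty)\to\mathbb C$ with $|\dot p_{\rm d}|\le V$ and $|\ddot p_{\rm d}|\le A$. Our bounds do not depend on $k$. In the vehicle's frame, define
$$z:=e^{-i\phi}(p_{\rm d}-p),\qquad w:=e^{-i\phi}\dot p_{\rm d},\qquad a:=e^{-i\phi}\ddot p_{\rm d}.$$
Then $e_d=|z|$, and
$$\dot z_1=\omega z_2+w_1-v,\qquad\dot z_2=-\omega z_1+w_2,\qquad\dot w=a-i\omega w.\tag{3}$$

**Definition 1.** *A Filippov policy is a dynamic feedback whose interconnection with (2) has the form*
$$\dot X\in\mathcal F\big(X,t,p_{\rm d}(t),\dot p_{\rm d}(t),\dots,p_{\rm d}^{(k)}(t)\big).\tag{4}$$
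*Here $X\in\mathbb R^N$ consists of $(p,\phi,v,\omega)$ and the controller's states. The map $\mathcal F$ is defined on an open set, is upper semicontinuous, and has nonempty compact convex values.*

The definition covers continuous dynamic feedback, as well as sign and unit-vector terms under their usual convexification. In particular, it covers the unicycle policy of Verginis et al. (2021) on the open set where that policy is nonsingular. It excludes resets and discrete memory.

### 2.2 Problem Statement

We seek to guarantee
$$\limsup_{t\to\infty}e_d(t)\le\varepsilon,\qquad\limsup_{t\to\infty}|\omega(t)|\le\Omega.\tag{5}$$
A policy *achieves* $\varepsilon$ if, for every plan and every initial vehicle state, all maximal solutions of (4) exist on $[0,\infty)$ and satisfy (5). Our objective is to find the infimum $\varepsilon^\star$ of the values achieved by Filippov policies.

## 3 Main Results

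We first give the lower bound, then construct a policy, and finally combine the two. With $\rho=A/(V\Omega)$, define
$$\underline\varepsilon:=\frac{V}{\Omega}\,\frac1{2-\min\{\rho,1\}},\qquad
\overline\varepsilon:=\begin{cases}\dfrac V\Omega\,\dfrac{4\rho^2}{5\rho-1},&\tfrac12<\rho<1,\\[2mm]\underline\varepsilon,&\text{otherwise.}\end{cases}$$
Note that $\Omega\overline\varepsilon\le V$. All proofs are in Appendix A.

### 3.1 A lower bound for all Filippov policies

The following picture explains the constant. Draw a circle of radius $\varepsilon$ around $p_{\rm d}$. The vehicle's longitudinal axis cuts this circle in a chord. While the plan cruises, one end of the chord leads and the other trails. To change between forward and reverse driving, the two ends must exchange roles, so the trailing end must advance past a point abeam of the plan.

By the inscribed-angle theorem, turning moves that end along the circle at speed at most $2\Omega\varepsilon$. The plan can cancel $\varepsilon A/V$ of this by turning the same way, and its translation sweeps the end backward at speed $V$. The exchange is therefore blocked when $\varepsilon(2\Omega-A/V)<V$. On the other hand, if the plan's departure direction is varied continuously, some directions must lead to forward driving and others to reverse driving, and an exchange is forced in between.

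**Theorem 1.** *Let $0\le\varepsilon<\underline\varepsilon$. Consider any Filippov policy, and any initial state at which (4) is defined when the plan is at rest at the origin. Then there are a plan and a maximal solution of (4) from that state which either ends in finite time or violates (5). The plan can be chosen to be the position of a motion with turning rate at most $\min\{A/V,\Omega\}$.*

Under its hypotheses, which include (1), Corollary 1 of Verginis et al. (2021) gives (5) with $\varepsilon=0$ and $\Omega=\alpha_1$. Theorem 1 thus shows that no choice of gains and network can ensure those hypotheses, with one constant $\alpha_1$, for all feasible plans.

### 3.2 Feedback control design

Our policy does not try to point the vehicle at the plan. It spins the vehicle at rate $\Omega$ and uses the forward speed to make $z$ follow an offset $\zeta$. For $\rho<1$, let
$$b:=\max\Big\{\frac34,\frac{5\rho-1}{4\rho}\Big\},\qquad m(r):=1-\Big(1-\frac r{2b}\Big)_+^2,\qquad F(w):=\overline\varepsilon\,m\Big(\frac{|w|}{\Omega\overline\varepsilon}\Big)\frac{w_1}{|w|},$$
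where $x_+:=\max\{x,0\}$ and $F(0):=0$. For $\rho\ge1$, let $F:=0$. The function $F$ is continuously differentiable, and we write $F'(w)[\cdot]$ for its real differential. The offset is
$$\zeta_2:=F(w),\qquad\zeta_1:=\frac1\Omega\Big(w_2-F'(w)[a-i\Omega w]\Big).\tag{6}$$
With this choice, $\zeta$ satisfies the lateral equation in (3) when $\omega=\Omega$. Lemma 4 shows that $|\zeta|\le\overline\varepsilon$ always.

Given a gain $L$, we introduce a filter state $\xi$ and a velocity command,
$$\dot\xi=L(\zeta_1+z_2-\zeta_2-\xi),\qquad v_{\rm d}:=w_1+\Omega z_2+L(z_1-\xi).\tag{7}$$
Let $e_v:=v-v_{\rm d}$, $e_\omega:=\omega-\Omega$ and $\Phi:=(1+|p|)(1+|\omega|)+|v|+|\xi|$. The inputs and the adaptation law are
$$u_S=-\hat\ell\,\Phi\operatorname{sgn}e_v,\qquad u_D=-\hat\ell\,\Phi\operatorname{sgn}e_\omega,\qquad\dot{\hat\ell}=\Phi\,(|e_v|+|e_\omega|),\tag{8}$$
with $\operatorname{sgn}0:=[-1,1]$ and arbitrary $\xi(0)$, $\hat\ell(0)$. This is a Filippov policy, and it uses none of $\ell_v,\ell_\omega,\Delta_v,\Delta_\omega,D$.

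**Theorem 2.** *Let Assumption 1 hold and let $L\ge8\Omega$. For every plan and every initial state, each maximal solution of (2), (6)–(8) exists on $[0,\infty)$ and satisfies*
$$\lim_{t\to\infty}\omega(t)=\Omega,\qquad\limsup_{t\to\infty}e_d(t)\le\overline\varepsilon+\frac{20V}L.$$
*The signals $p,v,\omega,\xi,\hat\ell,u_S,u_D$ are bounded.*

### 3.3 The minimax error

**Corollary 1.** *Under Assumption 1,*
$$\varepsilon^\star=\frac{V^2}{2V\Omega-A}\quad\text{if }A\le\tfrac12V\Omega,\qquad\qquad\varepsilon^\star=\frac V\Omega\quad\text{if }A\ge V\Omega.$$
*In the remaining range,*
$$\frac{V^2}{2V\Omega-A}\le\varepsilon^\star\le\frac{128}{125}\cdot\frac{V^2}{2V\Omega-A}.$$
*Moreover, $\varepsilon^\star<V/\Omega$ if and only if $A<V\Omega$.*

**Extension to plans known in advance**

The plan in the proof of Theorem 1 is built in response to the policy, and the policy sees only its current derivatives. Since plans are computed offline, one might hope to do better by using their future.

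A *continuous planner* assigns to every plan a motion from a fixed initial pose, with the following property. If plans converge uniformly on compact intervals together with their first $k$ derivatives, then the assigned $(p,\phi)$ converge uniformly on compact intervals. No causality is required.

**Theorem 3.** *Let $A\le V\Omega/8$ and $0\le\varepsilon<V^2/(2V\Omega-A)$. There is a $C^\infty$ curve $\Lambda:[0,T]\to\mathbb C$, vanishing near both endpoints, with the following properties.*

1. *For every sequence of angles $(\sigma_n)_{n\ge0}$, the curve*
$$p_{\rm d}(nT+t):=e^{i\sigma_n}\Lambda(t),\qquad0\le t\le T,\tag{9}$$
*is a plan, and is the position of a motion with turning rate at most $A/V$.*
2. *Every continuous planner violates (5) on the plan (9) for a residual set of sequences in $(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$.*

## 4 Numerical Illustration

The table evaluates our formulas for $V=1$ m/s and $A=1$ m/s². It does not report simulations.

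| $\Omega$ (rad/s) | $\rho$ | Lower bound (m) | Upper bound (m) | Look-ahead (m) |
|---|---|---|---|---|
| 1 | 1 | 1.000 | 1.000 | 1.000 |
| 1.25 | 0.8 | 0.667 | 0.683 | 0.800 |
| 2 | 0.5 | 0.333 | 0.333 | 0.500 |
| 4 | 0.25 | 0.143 | 0.143 | 0.250 |
| 8 | 0.125 | 0.067 | 0.067 | 0.125 |

Consider a task that requires recurrent visits, with deadlines, to within $0.1$ m of given points, and a plan that passes through those points on time. The look-ahead bound certifies this accuracy at $\Omega=10$ rad/s. By Theorem 2, any $\Omega>5.5$ rad/s suffices for large $L$, so all deadlines after a finite transient are met. By Theorem 1, no Filippov policy guarantees this tracking accuracy for all plans when $\Omega<5.5$ rad/s.

## 5 Discussion and Limitations

The lower bounds remain valid if limits on forward speed or torque are added. The upper bounds may not, since a large $L$ can require large inputs. Our policy also spins while the plan is at rest. It identifies the attainable accuracy, but it does not economize on effort.

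The guarantees concern the steady state, and the worst case over plans and over Filippov solutions. The lower bounds concern tracking of the plan; a particular task might be satisfied by a motion far from its plan.

Continuity is essential to the lower bounds. Each plan (9) can be followed exactly, but the motions that do so cannot be chosen continuously. Accordingly, Theorem 1 says nothing about policies with resets or discrete memory.

Finally, we have not determined $\varepsilon^\star$ exactly for $1/2<\rho<1$, and we do not claim that the restriction $\rho\le1/8$ in Theorem 3 is optimal.

## 6 Conclusion and Future Work

For $A\le V\Omega/2$, and with only the turning rate limited, the minimax steady-state error of Filippov feedback is $V^2/(2V\Omega-A)$. A model-free adaptive policy approaches this value under a linear growth condition. Open problems include closing the remaining gap of at most $2.4\%$, imposing wheel-speed limits, and treating vehicles in three dimensions.

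## 7 Reproducibility statement

Appendix A proves all results and states the external theorems that are used. The assumptions and the policy class are specified in Section 2. No result relies on numerical computation.

## References

- A. P. Aguiar and J. P. Hespanha. Trajectory-tracking and path-following of underactuated autonomous vehicles with parametric modeling uncertainty. *IEEE Trans. Automatic Control*, 52, 2007.
- S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39, 2000.
- M. Chen, S. L. Herbert, H. Hu, Y. Pu, J. F. Fisac, S. Bansal, S. Han, and C. J. Tomlin. FaSTrack: a modular framework for real-time motion planning and guaranteed safe tracking. arXiv:2102.07039, 2021.
- M. Corless and G. Leitmann. Adaptive control of systems containing uncertain functions and unknown functions with uncertain bounds. *J. Optimization Theory and Applications*, 41, 1983.
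- B. d'Andréa-Novel, G. Campion, and G. Bastin. Control of nonholonomic wheeled mobile robots by state feedback linearization. *Int. J. Robotics Research*, 14, 1995.
- M. Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 29, 2003.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104, 1997.
- D. A. Lizárraga. Obstructions to the existence of universal stabilizers for smooth control systems. *Mathematics of Control, Signals, and Systems*, 16, 2004.
- P. Morin and C. Samson. Practical stabilization of driftless systems on Lie groups: the transverse function approach. *IEEE Trans. Automatic Control*, 48, 2003.
- G. Oriolo, A. De Luca, and M. Vendittelli. WMR control via dynamic feedback linearization: design, implementation, and experimental validation. *IEEE Trans. Control Systems Technology*, 10, 2002.
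- E. P. Ryan. A universal adaptive stabilizer for a class of nonlinear systems. *Systems & Control Letters*, 16, 1991.
- E. P. Ryan. On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback. *SIAM J. Control and Optimization*, 32, 1994.
- H. Tariq, U. Ali, and A. Akhtar. A relaxed quadratic-program-based framework for trajectory tracking of unicycle robots with singularity avoidance. arXiv:2606.23355, 2026.
- C. K. Verginis, Z. Xu, and U. Topcu. Non-parametric neuro-adaptive control subject to task specifications. arXiv:2106.13498, 2021.
- C. Zhang, D. Arnold, N. Ghods, A. Siranosian, and M. Krstic. Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity. *Systems & Control Letters*, 56, 2007.

## A Appendix

We begin with the nonsmooth and topological tools, and then prove the results in the order in which they were stated.

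### Notation

Spaces of continuous functions carry the uniform norm. Let $\tau>0$, $t_1<t_2$ and $J:=[t_1-\tau,t_2+\tau]$. A *stay* of a function $c\in C(J,\mathbb R)$ is a compact subinterval of $J$, possibly a single point, on which $|c|\le1$. A stay *rises* if it contains times $s<s'$ with $c(s)=-1$ and $c(s')=1$. It *falls* if it contains times $s<s'$ with $c(s)=1$ and $c(s')=-1$.

Let $\mathcal G$ be the set of functions $c$ such that:

- **(G1)** every stay has length less than $\tau$;
- **(G2)** no stay both rises and falls;
- **(G3)** no stay containing $t_1$ rises, and no stay containing $t_2$ falls.

The set $\mathcal G$ is open. Indeed, suppose that $c_n\to c$ and $c_n\notin\mathcal G$. Along a subsequence, the same condition fails, and the endpoints of the offending stays and the witnessing times converge. Their limits show that this condition fails for $c$.

### Nonsmooth Analysis

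Let $\mathcal H(Y,t)$ be upper semicontinuous on an open set, with nonempty compact convex values. Solutions of $\dot Y\in\mathcal H(Y,t)$ exist locally. If all maximal solutions with $Y(0)=Y_0$ exist on $[0,T]$, then the following hold (Filippov (1988), §§7–8).

- **(F1)** Their restrictions to $[0,T]$ form a compact set.
- **(F2)** For every $\eta>0$ there is $\delta>0$ with the following property. Let $h$ be continuous, with each $h(Y,t)$ in the convex hull of the values of $\mathcal H$ on the $\delta$-ball around $(Y,t)$. Then every maximal solution of $\dot Y=h(Y,t)$ starting within $\delta$ of $Y_0$ exists on $[0,T]$, and is there within $\eta$ of a solution of the inclusion from $Y_0$.

The next lemma is a standard consequence.

**Lemma 1.** *Let $\mathcal H(Y,t,\sigma)$ have the above regularity jointly in its arguments. Suppose that, for every $\sigma\in[-S,S]$, all maximal solutions from $Y_0$ exist on $[0,T]$. Let $\mathcal U$ be an open set of pairs $(\sigma,Y(\cdot))$ that contains all these solutions together with their parameters. Then there is a continuous map $\sigma\mapsto Y^\sigma(\cdot)$ on $[-S,S]$ whose graph lies in $\mathcal U$.*

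*Proof.* Adjoin $\sigma$ as a state with $\dot\sigma=0$. For each $\sigma_0$, (F1) shows that some $\eta$-neighborhood of the corresponding solution set lies in $\mathcal U$. Let $\delta(\sigma_0)$ be given by (F2). Cover $[-S,S]$ by finitely many intervals $|\sigma-\sigma_0|<\delta(\sigma_0)$, and let $\delta$ be the least of their radii.

Take a locally finite smooth partition of unity $\{\chi_j\}$ on the domain of $\mathcal H$, with each $\chi_j$ supported in a $\delta$-ball centered in that domain. Choose an element $h_j$ of $\mathcal H$ at the center of the $j$th ball. The field $h:=\sum_j\chi_jh_j$ is smooth and satisfies the hypothesis of (F2). Its solutions from $(Y_0,\sigma)$ give the required map. ∎

### Topological and kinematic lemmas

The Poincaré–Miranda theorem (Kulpa (1997)) states that a continuous map $(g_1,g_2)$ on a rectangle has a zero if, for $j=1,2$, $g_j\le0$ where the $j$th coordinate is least and $g_j\ge0$ where it is greatest.

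**Lemma 2.** *There is no continuous $c:[-S,S]\times J\to\mathbb R$ such that $c(\sigma,\cdot)\in\mathcal G$ for all $\sigma$, $c(-S,\cdot)\ge1$, and $c(S,\cdot)\le-1$.*

*Proof.* Suppose that $c$ exists, and let $Q:=[-S,S]\times[t_1,t_2]$. Let $Q_\pm$ consist of the points $(\sigma,t)\in Q$ for which either $\pm c(\sigma,t)\ge1$, or $t$ lies in a stay on which $c(\sigma,\cdot)$ takes the value $\pm1$. Let $Q_\uparrow$ and $Q_\downarrow$ consist of the points for which $t$ lies in a rising or a falling stay, respectively. All four sets are closed, by the limiting argument used for $\mathcal G$.

If $|c(\sigma,t)|\le1$, then by (G1) the maximal stay containing $t$ has its endpoints in the interior of $J$, so $|c|=1$ there. Hence $Q_+\cup Q_-=Q$. At a point of $Q_+\cap Q_-$ we have $|c|\le1$, and $c$ takes both values $\pm1$ on the maximal stay. Hence $Q_+\cap Q_-\subset Q_\uparrow\cup Q_\downarrow$.

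The union of two stays with a common point is a stay. Therefore (G2) and (G3) imply that the closed subsets
$$K_1:=Q_\downarrow\cup\{t=t_1\},\qquad K_2:=Q_\uparrow\cup\{t=t_2\}$$
of $Q$ are disjoint. The Poincaré–Miranda theorem gives a common zero of
$$g_1:=\operatorname{dist}(\cdot,Q_+)-\operatorname{dist}(\cdot,Q_-),\qquad g_2:=\operatorname{dist}(\cdot,K_1)-\operatorname{dist}(\cdot,K_2).$$
Since $Q_\pm$ cover $Q$, this zero lies in $Q_+\cap Q_-\subset K_1\cup K_2$. Since $g_2$ vanishes there, it lies in $K_1\cap K_2$, a contradiction. ∎

Given $\lambda\in(0,1)$ and functions $\gamma:J\to\mathbb R$ and $\alpha:J\to(0,\pi)$, define
$$c:=\frac{\gamma-\pi/2}{\arccos(\lambda\sin\alpha)}.\tag{10}$$
On a stay, $\gamma\in(0,\pi)$ and $\sin\gamma\ge\lambda\sin\alpha$. Also, $\gamma\ge\pi$ implies $c\ge1$, and $\gamma\le0$ implies $c\le-1$.

**Lemma 3.** *Let $W>1/\lambda$, $s_0>0$ and $\tau:=2/((W\lambda-1)s_0)$. Suppose that $\gamma,\alpha$ are $C^1$, that $\sin\alpha\ge s_0$, and that on every stay*
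$$\tfrac{d}{dt}\cos\alpha\le\sin\alpha-W\sin\gamma.\tag{11}$$
*Then:*

- *(a) Condition (G1) holds.*
- *(b) A stay on which $\dot\gamma<W-1$ does not rise. A stay on which $\dot\gamma>1-W$ does not fall.*
- *(c) If $\lambda=3/5$, $W\ge15/8$ and $|\dot\gamma|\le9/8$, then (G2) holds.*

*Proof.* (a) On a stay, $\frac d{dt}\cos\alpha\le-(W\lambda-1)s_0$, while $|\cos\alpha|<1$.

(b) We have $\arcsin(\lambda\sin\alpha)<\min\{\alpha,\pi-\alpha\}$. Thus $\alpha-\gamma$ is positive when $c=-1$ and negative when $c=1$. By (11),
$$\dot\alpha\ge W\frac{\sin\gamma}{\sin\alpha}-1.$$
At every zero of $\alpha-\gamma$ in the stay, it follows that $\dot\alpha-\dot\gamma\ge W-1-\dot\gamma>0$. So $\alpha-\gamma$ cannot pass from positive to negative, and the stay does not rise. For the second claim, replace $\gamma$ by $\pi-\gamma$.

(c) Suppose that a stay both rises and falls. It then contains two distinct components of $\{|c|<1\}$ across which $c$ passes from one of the values $\pm1$ to the other. Put $\theta_0:=\arccos(3/5)<15/16$. Across each component, $\gamma$ sweeps the interval $I:=[\pi/2-\theta_0,\pi/2+\theta_0]$.

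Let $g(\gamma):=\frac{15}8\sin\gamma-1$ on $I$, and $g:=0$ elsewhere, so that $g\ge0$. By (11) and the monotonicity in (a),
$$-\tfrac d{dt}\cos\alpha\ge g(\gamma)\ge\tfrac89\,g(\gamma)|\dot\gamma|$$
on the stay. Across each component, $\cos\alpha$ therefore decreases by at least $\frac89\int_Ig=\frac89(3-2\theta_0)>1$. Its total decrease over the stay exceeds $2$, which is impossible. ∎

### Normalization for the lower bounds

Decreasing $A$ shrinks the set of plans, so we may assume $\rho\le1$. Given $\varepsilon<\underline\varepsilon$, choose $\varepsilon<\varepsilon_1<\varepsilon_2$ and $\Omega_1>\Omega$ with $\varepsilon_2<V^2/(2V\Omega_1-A)$. Change the units of length and time so that $\varepsilon_2=\Omega_1=1$. In these units,
$$\nu:=A/V<\rho\le1,\qquad V>2-\nu,\qquad s_0:=\sqrt{1-\varepsilon_1^2}>0.$$

Call a motion *good* on an interval if $e_d\le\varepsilon_1$ and $|\omega|\le1$ there. A motion satisfying (5) is good on all sufficiently late intervals. For a good motion, put $\alpha:=\arccos z_2$. Then $\sin\alpha\ge s_0$ and $|z_1|\le\sin\alpha$, so (3) gives
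$$\tfrac d{dt}\cos\alpha\le\sin\alpha+w_2.\tag{12}$$

### Proof of Theorem 1

Choose $\nu'\in(0,\nu)$ and $W$ with $2-\nu'<W<V$. Then choose $\lambda\in(1/W,1)$ and $\mu>0$ with
$$Vk\mu\le(V-W)\lambda s_0.\tag{13}$$
Let $\tau$ be as in Lemma 3. For $T$ large, there is a smooth function $r:\mathbb R\to[0,V]$, supported in $(0,T)$, such that $|\dot r|\le V\sqrt{\nu^2-\nu'^2}$ and $r=V$ on an interval $J=[t_1-\tau,t_2+\tau]$ with $t_1<t_2$.

*One episode.* Suppose that the plan is at rest at the origin at some time, which we relabel as $0$. Let the closed-loop state at that time have heading $\phi_0$. For $\sigma\in\mathbb R$, generate the plan on $[0,T]$ by
$$\dot y_0=\operatorname{sat}\omega,\qquad\mu\dot y_j=y_{j-1}-y_j\quad(1\le j\le k),\qquad\dot p_{\rm d}=r(t)\,e^{i(\sigma+\nu'y_k)},\tag{14}$$
where $\operatorname{sat}$ clips to $[-1,1]$ and all $y_j(0)=0$. By induction, $|\dot y_j|\le1$, and hence $|y_k-y_0|\le k\mu$. Moreover,
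$$|\dot p_{\rm d}|\le V,\qquad|\ddot p_{\rm d}|^2\le\dot r^2+V^2\nu'^2\le A^2.$$
The first $k$ derivatives of $p_{\rm d}$ are continuous functions of $(t,\sigma,y)$. Thus (4) and (14) form an inclusion for $Y:=(X,p_{\rm d},y)$ with the regularity required by Lemma 1.

We claim that, for some $\sigma$, some maximal solution either fails to exist on all of $[0,T]$ or is not good there. Suppose otherwise. Along any solution, put
$$\gamma:=\phi-\sigma-\nu'y_0,$$
and define $c$ by (10). Since $|\omega|\le1$, we have $\dot\gamma=(1-\nu')\omega$. Therefore
$$|\dot\gamma|\le1-\nu'<W-1,\qquad|\gamma+\sigma-\phi_0|\le T.$$
On $J$ we have $w_2\le-V\sin\gamma+Vk\mu$. On a stay, $\sin\gamma\ge\lambda s_0$, so (13) yields $w_2\le-W\sin\gamma$. Together with (12), this proves (11). By Lemma 3(a) and (b), condition (G1) holds and no stay rises or falls. Hence $c\in\mathcal G$.

Let $\mathcal U$ be the set of pairs $(\sigma,Y(\cdot))$, with $Y$ continuous on $[0,T]$, such that on $J$
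$$|z_2|<1,\qquad c\in\mathcal G,\qquad|\gamma+\sigma-\phi_0|<T+1.$$
This set is open and contains all solutions. Apply Lemma 1 with $S:=|\phi_0|+T+1+\pi$. The resulting continuous family has $\gamma>\pi$ at $\sigma=-S$ and $\gamma<0$ at $\sigma=S$. This contradicts Lemma 2 and proves the claim.

*Concatenation.* Take the parameter and the solution given by the claim. Suppose first that this solution ends at a time $t^*\le T$. The functions $y_j$ are Lipschitz, so we can complete the plan by continuing (14) with $\dot y_0=0$ after $t^*$. The solution of (4) for this plan cannot be continued to $t^*$, since local existence would then continue the augmented solution. The theorem follows in this case.

Otherwise, the solution exists on $[0,T]$ and is not good there. Return the plan smoothly to the origin along a straight line, within the speed and acceleration bounds, and continue the solution. If it cannot be continued, we are done. If it can, start another episode.

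Unless some solution ends in finite time, this procedure yields a plan with $|p_{\rm d}|\le VT$ and a solution that fails to be good on infinitely many episodes. That solution violates (5).

While the plan moves, its direction turns at rate at most $\nu'<A/V$. Insert pauses before and after each return leg, long enough for a unicycle to turn in place at this rate. The plan is then the position of a motion with the stated turning rate. ∎

### Proof of Theorem 2

We first bound the offset.

**Lemma 4.** *If $|w|\le V$ and $|a|\le A$, then the offset (6) satisfies $|\zeta|\le\overline\varepsilon$.*

*Proof.* For $\rho\ge1$ we have $\zeta=w_2/\Omega$, and the claim is immediate. For $\rho<1$, use units in which $\Omega=\overline\varepsilon=1$. There are two cases:

- If $\rho\le1/2$, then $V=2-\rho\in[3/2,2)$ and $A=V(2-V)\le b=3/4$.
- If $1/2<\rho<1$, then $A=b\in(3/4,1)$ and $V=b(5-4b)<2b$.

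For $0<r\le V$, put $P:=|r-m(r)|$. We claim that
$$\frac{Am}r\le1-P,\qquad A^2m'^2\le(1-P)(1-m^2).\tag{15}$$

Suppose first that $r\le2b$, and let $x:=1-r/(2b)$. In both cases, $0\le2b-\frac32\le x<1$, and hence $|2b-1-x|\le\frac12$. Since $m=1-x^2$ and $m'=x/b$,
$$P=(1-x)|2b-1-x|\le\frac{1-x}2,\qquad\frac{Am}r\le\frac{1+x}2\le1-P.$$
Using $(1+x)(2-x^2)-2=x(1-x)(2+x)\ge0$, we also obtain
$$(1-P)(1-m^2)\ge\frac{1+x}2\,x^2(2-x^2)\ge x^2\ge A^2m'^2.$$

Suppose next that $r>2b$, which occurs only in the first case. Then $m=1$, $m'=0$ and $P=r-1$, so (15) reduces to $A\le r(2-r)$. This holds because $r(2-r)$ decreases on $[1,2]$ and equals $A$ at $r=V$. Thus (15) is proved. In particular, $P<1$.

Write $w=r(\sin\chi+i\cos\chi)$, so that $-iw=\partial w/\partial\chi$. Let $a_r,a_\chi$ be the components of $a$ in the associated orthonormal polar frame. Then $\zeta_2=m\sin\chi$ and
$$\zeta_1=(r-m)\cos\chi-m'a_r\sin\chi-\frac mr\,a_\chi\cos\chi.$$
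Hence $|\zeta_1|\le P|\cos\chi|+R$, where
$$R:=A\Big(m'^2\sin^2\chi+\frac{m^2}{r^2}\cos^2\chi\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality and (15),
$$\zeta_1^2\le P\cos^2\chi+\frac{R^2}{1-P}\le\cos^2\chi+(1-m^2)\sin^2\chi=1-\zeta_2^2.$$
The case $w=0$ follows by continuity. ∎

We return to the original units and put $\tilde z:=z_2-\zeta_2$. From (3), (6) and (7),
$$\begin{aligned}\dot z_1&=L(\xi-z_1)+e_\omega(\tilde z+\zeta_2)-e_v,\\ \dot\xi&=L(\zeta_1+\tilde z-\xi),\\ \dot{\tilde z}&=-\Omega(z_1-\zeta_1)+e_\omega\big(F'(w)[iw]-z_1\big).\end{aligned}\tag{16}$$

*Velocity loop.* The signals $p_{\rm d},w,a,\zeta$ are bounded. By (3) and (7), $|\dot v_{\rm d}|$ is therefore at most a constant multiple of $\Phi$. By Assumption 1, there is a constant $\ell$ with
$$|\Delta_v-\ell_v\dot v_{\rm d}|\le\ell\Phi,\qquad|\Delta_\omega|\le\ell\Phi.$$
Let $U:=\frac12\big(\ell_ve_v^2+\ell_\omega e_\omega^2+(\hat\ell-\ell)^2\big)$. Along every solution, almost everywhere,
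$$\dot U\le(\ell-\hat\ell)\Phi(|e_v|+|e_\omega|)+(\hat\ell-\ell)\dot{\hat\ell}=0.$$
Thus $e_v,e_\omega,\hat\ell$ are bounded. Along the solution, (16) is then a linear system in $(z_1,\xi,\tilde z)$ with bounded coefficients and bounded forcing. There is no finite escape, and the solution exists on $[0,\infty)$.

Both $U$ and $\hat\ell$ are monotone and bounded, so $\ell_ve_v^2+\ell_\omega e_\omega^2$ converges. Since $\Phi\ge1$ and $\hat\ell$ is bounded, $|e_v|+|e_\omega|$ is integrable. The limit is therefore zero. In particular, $\omega\to\Omega$.

*Boundedness.* The coefficient matrix of (16) now converges to a constant matrix with characteristic polynomial $s(s+L)^2+\Omega L^2$. This polynomial is Hurwitz because $2L>\Omega$. Hence $z_1,\xi,\tilde z$ are bounded, and so are all the signals listed in the theorem. The terms of (16) that contain $e_v$ or $e_\omega$ tend to zero.

*Steady-state error.* Write $[f]:=\limsup_{t\to\infty}|f(t)|$. The first two equations of (16) and Lemma 4 give
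$$[z_1]\le[\xi]\le\overline\varepsilon+[\tilde z].$$
The variable $q:=\tilde z-\frac\Omega L(z_1+\xi)$ satisfies
$$\dot q=-\Omega\tilde z+o(1)=-\Omega\Big(q+\frac\Omega L(z_1+\xi)\Big)+o(1).$$
Consequently $[q]\le2\Omega[\xi]/L$ and $[\tilde z]\le4\Omega[\xi]/L$. Since $L\ge8\Omega$ and $\Omega\overline\varepsilon\le V$, we obtain
$$[\xi]\le2\overline\varepsilon,\qquad[\tilde z]\le8V/L.$$

Let $K(s):=L^2se^{-Ls}$ for $s\ge0$. This is a probability density with mean $2/L$. By (16), $z_1=K*(\zeta_1+\tilde z)+o(1)$, and therefore
$$z=K*\zeta+K*\tilde z+i\tilde z+i(\zeta_2-K*\zeta_2)+o(1).$$
Lemma 4 gives $[K*\zeta]\le\overline\varepsilon$. Also, $\dot\zeta_2=w_2-\Omega\zeta_1+o(1)$, so $[\dot\zeta_2]\le2V$ and $[\zeta_2-K*\zeta_2]\le4V/L$. Adding the bounds yields $[z]\le\overline\varepsilon+20V/L$. ∎

### Proof of Corollary 1

Theorem 1 gives $\varepsilon^\star\ge\underline\varepsilon$. Letting $L\to\infty$ in Theorem 2 gives $\varepsilon^\star\le\overline\varepsilon$. The two bounds coincide unless $1/2<\rho<1$. In that range,
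$$\frac{\overline\varepsilon}{\underline\varepsilon}=\frac{4\rho^2(2-\rho)}{5\rho-1}=\frac{128}{125}-\frac{4(5\rho-4)^2(5\rho-2)}{125(5\rho-1)}\le\frac{128}{125}.$$
In the same range, $5\rho-1-4\rho^2=(4\rho-1)(1-\rho)>0$, so $\overline\varepsilon<V/\Omega$. Together with the exact values for $\rho\le1/2$ and $\rho\ge1$, this proves the last assertion. ∎

### Proof of Theorem 3

Use the normalization for the lower bounds. Now $\nu\le1/8$ and $V>2-\nu\ge15/8$. Set $W:=V$ and $\lambda:=3/5$, and let $\tau$ be as in Lemma 3.

*The curve.* Take $t_2-t_1>2\tau$. On $J$, let $\dot\Lambda=Ve^{i\psi}$, where $\psi$ is smooth, $|\dot\psi|\le\nu$, and
$$\dot\psi=\nu\ \text{ on }[t_1-\tau,t_1+\tau],\qquad\dot\psi=-\nu\ \text{ on }[t_2-\tau,t_2+\tau].$$
Then $|\ddot\Lambda|\le V\nu=A$. Extend $\psi$ smoothly, with $|\dot\psi|\le\nu$, to be constant outside a slightly larger interval. Precede this part by a straight acceleration from rest at the origin. Follow it by a straight deceleration, a pause, and a straight return to the origin.

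All this can be done smoothly within the bounds $V$ and $A$. Add pauses at both ends, and make every pause long enough for an arbitrary turn in place at rate at most $A/V$. This proves the first assertion.

*One lap.* Fix a continuous planner, an index $n$, and all the angles except $\sigma:=\sigma_n$. Suppose that the assigned motion is good on $[nT,(n+1)T]$ for every $\sigma\in\mathbb R$. Shift this interval to $[0,T]$, put $\gamma:=\phi-\sigma-\psi$, and define $c$ by (10). The function $c$ is jointly continuous in $(\sigma,t)$.

On $J$ we have $w_2=-V\sin\gamma$, so (12) gives (11). Since $|\dot\gamma|\le1+\nu\le9/8$, Lemma 3(a) and (c) give (G1) and (G2). By (G1), a stay containing $t_1$ lies in $[t_1-\tau,t_1+\tau]$, where $\dot\gamma\le1-\nu<W-1$. Likewise, $\dot\gamma\ge\nu-1>1-W$ on a stay containing $t_2$. Lemma 3(b) gives (G3), and hence $c(\sigma,\cdot)\in\mathcal G$.

The plan is $2\pi$-periodic in $\sigma$, so the assigned real-valued heading is periodic in $\sigma$ as well. By continuity, it is bounded on $J$ uniformly in $\sigma$. For large $S$, we therefore have $\gamma>\pi$ at $\sigma=-S$ and $\gamma<0$ at $\sigma=S$. This contradicts Lemma 2.

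*Infinitely many laps.* Let $B_n$ be the set of sequences for which the assigned motion is not good on $[nT,(n+1)T]$. It is open, because the conditions that $e_d\le\varepsilon_1$ and that $\phi$ is $1$-Lipschitz are preserved under uniform limits.

We have shown that any sequence can be moved into $B_n$ by changing only its $n$th entry. Hence $\bigcup_{n\ge n_0}B_n$ is open and dense in the product topology for every $n_0$. The sequences that belong to infinitely many $B_n$ thus form a residual set, which is dense by Baire's theorem. For each of them, (5) fails. ∎
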